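# Distribution-Free Overlapping Community Detection in Mixed Membership Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu (2026) introduced the mixed membership stochastic block vector autoregression, MMSB-VAR(p). For $N$ series, $T$ observations and smallest link probability $B_N$, that paper bounds the share of misclassified series by $O_p(\log N/(NB_N)+N^3/T)$. The bound assumes exponential-type tails and a well-conditioned innovation covariance. We show that neither is needed. For any nondegenerate exchangeable innovations, a new two-step algorithm recovers the full membership set of all but an expected share $C(1/d+N^2/T)$ of the series, where $d\ge NB_N$ is the degree scale. No moment has to exist, and $C$ does not depend on the innovation law. For i.i.d. sub-Gaussian innovations and $T\ge CN\log^4T$, the share is at most $C(1/d+N/T)$, uniformly over all positive definite covariance matrices. In contrast, one pervasive factor can make the eigenvectors used by the existing algorithm inconsistent.

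**Keywords:** Vector autoregression, Community detection, Mixed membership, Heavy tails, Cross-sectional dependence

## 1 Introduction

The coefficients of a vector autoregression (VAR) describe a network of spillovers, and groups of series appear as communities in that network. Guðmundsson and Brownlees (2021) formalized this by drawing the coefficients from a stochastic block model. They recover the groups from the eigenvectors of the symmetrized least squares estimate. Xu (2026) extended the model and the algorithm to series that belong to several groups.

Both analyses estimate the coefficients in spectral norm. They assume mixing, exponential-type tails, and an innovation covariance whose eigenvalues are bounded above and below. This excludes power-law shocks, pervasive factors and series of very different volatility, all of which are common in economic panels.

We prove that the communities can be recovered without these conditions, even when least squares is inconsistent in spectral norm. The table compares the orders of the misclassification bounds.

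| Result | Overlaps | Innovations | Bound |
|---|---|---|---|
| Xu (2026), Theorem 1 | yes | mixing, light tails, well conditioned | $\frac{\log N}{NB_N}+\frac{N^3}{T}$ |
| Guðmundsson and Brownlees (2021) | no | the same | $\frac{\log N}{NB_N}+\frac NT$ |
| Martin et al. (2026), Theorem 3.7 | no | Gaussian, covariance $\propto I$ | $\frac1d+\frac{N\log(N+T)}{T}$ |
| Theorem 2, case (a) | yes | any nondegenerate exchangeable law | $\frac1d+\frac{N^2}{T}$ |
| Theorem 2, case (b) | yes | i.i.d., $q\ge4$ moments, any covariance | $\frac1d+\frac{N\log^3T}{T^{1-2/q}}$ |
| Theorem 2, case (c) | yes | i.i.d. sub-Gaussian, any covariance | $\frac1d+\frac NT$ |
| Corollary 1 | yes | as in Xu (2026) | $\frac1d+\frac NT$ |

We also drop Xu's conditions that $B+B'$ be positive definite, that $B$ have a constant diagonal, and that a series be equally attached to all of its groups. To identify the groups, we assume that each contains a positive share of single-membership series.

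The proof combines two facts. The least squares error is small in the norm induced by the sample Gram matrix, whatever the innovation law. The graph noise is small in the Euclidean norm. These norms can be arbitrarily far apart, but both dominate the spectral radius, and this suffices to identify a symmetric matrix of low rank. A polynomial, estimated from the data, turns the asymmetric population companion matrix into such a matrix.

Three lines of work are related. The first is group detection in time series. Martin et al. (2026) cluster the sample covariance matrix of a Gaussian VAR, and also obtain exact recovery for $T\gtrsim N^2\log^2N$. Kim and Baek (2026) study directed groups, starting from a spectral norm bound on the coefficients. Chevallier and Ost (2024) treat binary chains and prove an analogue of our Proposition 2.

The second is finite-sample VAR estimation. Simchowitz et al. (2018) and Jedra and Proutiere (2020) consider isotropic light-tailed noise. Yang and Shin (2026) allow heavy tails, with more than two moments and bounded covariance. Miao, Phillips and Su (2023) model common factors explicitly. Replacing moment conditions by sign and permutation invariance is a classical idea for scalar statistics (Efron, 1969; Dufour and Roy, 1985).

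The third is mixed membership estimation from an observed graph. Our second step adapts the vertex search of Jin, Ke and Luo (2024) and Mao, Sarkar and Chakrabarti (2018).

Sections 2 and 3 define the model, Section 4 gives the algorithm, Section 5 states the results, and Section 6 concludes. Appendix A contains the proofs, and Appendix B lists the inequalities we quote.

### 1.1 Notation

We write $\|X\|$, $\|X\|_{\mathrm F}$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms. The spectral radius is $\rho(X)$, the smallest singular value is $s_{\min}(X)$, and $e_a$ is a coordinate vector. For a polynomial $f$, $|f|_1$ is the sum of the absolute values of its coefficients.

The number of groups $k$ and the lag order $p$ are fixed and known, and $N,T\ge3$. Put
$$n=Np,\qquad r=kp,\qquad m=\lfloor T/2\rfloor .$$
Positive constants $c,C,C_0$, and those in $O(\cdot)$, depend only on $k$, $p$ and the quantities $\phi_l,\underline u,\overline u,c_0,\Lambda,\alpha$ introduced below. They never depend on the innovation law.

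## 2 The Mixed Membership Model

Series $i$ has a stickiness vector $\pi_i$ in the probability simplex of $\mathbb R^k$. Its membership set is $S_i=\{a:\pi_{ia}>0\}$, and it is *pure* if $|S_i|=1$. The $N\times k$ matrix $\boldsymbol\pi$ has rows $\pi_i'$. As in the proofs and simulations of Xu (2026), we condition on $\boldsymbol\pi$.

In the model of Airoldi et al. (2008), each ordered pair draws its own two group labels from $\pi_i$ and $\pi_j$; see also Section 6.1 of Xu (2026). Integrating out these labels gives the following graph.

**Definition 1.** Let $B\in[0,1]^{k\times k}$ and $0\le\underline u<\overline u$. A weighted mixed membership graph is an $N\times N$ matrix $A$ with independent entries. With probability $\pi_i'B\pi_j$ the entry $A_{ij}$ is drawn from $\mathrm{Uniform}(\underline u,\overline u)$, and otherwise it is zero.

The degree scale is $d=N\max_{a,b}B_{ab}$. Thus $d\ge NB_N$, where $B_N=\min_{a,b}B_{ab}$.

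## 3 Methodology

### 3.1 The Mixed Membership Stochastic Block VAR Model

**Definition 2** (Xu, 2026). Let $A_1,\dots,A_p$ follow Definition 1. Let $D_l$ be diagonal with $(D_l)_{ii}=\sum_j(A_{l,ij}+A_{l,ji})$, and set $0^{-1/2}=0$. Fix scalars with $\phi_p\ne0$ and $\phi:=\sum_l|\phi_l|<1$. The MMSB-VAR(p) is
$$Y_t=\beta_0+\sum_{l=1}^p\Phi_lY_{t-l}+\epsilon_t,\qquad \Phi_l=\phi_lD_l^{-1/2}A_lD_l^{-1/2},\qquad t=1,\dots,T.$$

We observe $Y_{1-p},\dots,Y_T$. The intercept and the initial values are arbitrary, so the process need not be stationary.

Let $X_t=(Y_t',\dots,Y_{t-p+1}')'$ and $J=(I_N,0,\dots,0)'$. If $F$ is the companion matrix of $\Phi_1,\dots,\Phi_p$, then $X_t=J\beta_0+FX_{t-1}+J\epsilon_t$. Subtract the first half of the sample from the second by setting $x_t=X_{t+m}-X_t$ and $\eta_t=\epsilon_{t+m}-\epsilon_t$. Then
$$x_t=Fx_{t-1}+J\eta_t,\qquad t=1,\dots,m. \tag{1}$$
This removes the intercept and symmetrizes the innovations.

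### 3.2 A Norm Adapted to the Data

For a positive definite $G$, define
$$\|X\|_G=\|G^{-1/2}XG^{1/2}\|,\qquad K(X)=\min_Z\big\{\|X-Z\|+\|Z\|_G\big\}.$$
The first is the operator norm induced by the vector norm $(x'G^{-1}x)^{1/2}$. Hence it is submultiplicative and $\rho(X)\le\|X\|_G$. The second is Peetre's $K$-functional from interpolation theory. It is a norm, and $K(X)\le\|X\|$.

## 4 Algorithm

Step 1 estimates the subspace that carries the memberships, and Step 2 extracts them. None of the inputs depends on the innovation law.

### 4.1 Step 1

**Algorithm 1.** *Input:* the panel, $k$, $p$ and a constant $\Lambda\ge1$.

1. Compute $G=\sum_{t=0}^{m-1}x_tx_t'$ and $\hat F=\big(\sum_{t=1}^mx_tx_{t-1}'\big)G^{-1}$. If $G$ is singular, return any $k$ orthonormal vectors.
2. Let $\hat\chi$ minimize $K(\hat F^p\chi(\hat F))$ over real polynomials with $\deg\chi\le r$, $\chi(0)=1$ and $|\chi|_1\le\Lambda$. Put $\hat f=(1-\hat\chi^{2r})^p$.
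3. Let $\hat M$ minimize $K(\hat f(\hat F)-M)$ over symmetric $M\succeq0$ with $\operatorname{tr}M\le r$.
4. Let $\hat U$ hold $k$ orthonormal leading eigenvectors of the top left $N\times N$ block of $\hat M$.

*Output:* $\hat U$ and $\hat P=\hat U\hat U'$.

Lines 2 and 3 are semidefinite programs. Line 3 relaxes the set of projectors, in the spirit of Vu et al. (2013).

### 4.2 Step 2

**Algorithm 2.** *Input:* $\hat U$, a share $\alpha\in(0,1]$ and a threshold $\tau>0$.

1. Let $\hat y_i'$ be the rows of $\sqrt N\hat U$. Let $\operatorname{rad}(v)$ be the smallest radius of a closed ball centered at $v$ that contains at least $\alpha N/2$ of the $\hat y_i$.
2. Among $k$-tuples of the points $\hat y_i$, let $\hat R=(\hat v_1,\dots,\hat v_k)$ minimize
$$\frac1N\sum_i\operatorname{dist}^2\big(\hat y_i,\operatorname{cone}(v_1,\dots,v_k)\big)+\sum_a\operatorname{rad}(v_a)^2 .$$
3. Let $\hat\theta_i$ be $\hat R^+\hat y_i$ with its entries clipped to $[0,1]$, where $\hat R^+$ is the pseudoinverse.

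*Output:* $\hat\theta_i$ and $\hat S_i=\{a:\hat\theta_{ia}>\tau\}$ for every $i$.

## 5 Theoretical Analysis

### 5.1 Population Analysis

**Assumption 1.** For some $c_0>0$, $s_{\min}(B)\ge c_0\max_{a,b}B_{ab}>0$ and $\lambda_{\min}(\boldsymbol\pi'\boldsymbol\pi)\ge c_0N$.

The matrix $B$ may be asymmetric or disassortative and may have zero entries. The second condition holds with probability tending to one when the $\pi_i$ are drawn from a fixed Dirichlet law.

Let $\mu=(\underline u+\overline u)/2$, $\mathcal A=\mathbb EA_l=\mu\boldsymbol\pi B\boldsymbol\pi'$, $\mathcal D=\mathbb ED_l$ and $\mathcal L=\mathcal D^{-1/2}\mathcal A\mathcal D^{-1/2}$. Let $\bar F$ be the companion matrix of $\phi_1\mathcal L,\dots,\phi_p\mathcal L$.

A pure series in group $a$ has expected degree $d_a=\mu\sum_b(B_{ab}+B_{ba})\sum_j\pi_{jb}$, and $\mathcal D_{ii}=\sum_a\pi_{ia}d_a$. Define the degree-adjusted stickiness
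$$\theta_{ia}=\pi_{ia}\sqrt{d_a/\mathcal D_{ii}}\in[0,1].$$
The vector $\theta_i$ has support $S_i$. It equals $\pi_i$ if $i$ is pure or if the $d_a$ are all equal. Let $P$ be the orthogonal projector onto the column space of $\Theta=(\theta_{ia})$, and let $Q=I_p\otimes P$.

**Lemma 1.** *Under Assumption 1:*

1. *For every realization of the graphs, $\|\Phi_l\|\le|\phi_l|$, $\|F\|\le2$ and $\rho(F)\le\rho_0:=\phi^{1/p}$. The last two bounds also hold for $\bar F$.*
2. *Each $d_a$ and $\mathcal D_{ii}$ lies in $[cd,Cd]$, and $c\pi_{ia}\le\theta_{ia}\le C\pi_{ia}$. The singular values of $\Theta$ lie in $[c\sqrt N,C\sqrt N]$.*
3. *$\bar F$ commutes with $Q$, and $\bar F^p(I-Q)=0$. The eigenvalues $\lambda_1,\dots,\lambda_r$ of $\bar F$ on the range of $Q$ satisfy $|\lambda_j|\ge c$.*

By the Cayley–Hamilton theorem, the real polynomial $\chi_0(z)=\prod_j(1-z/\lambda_j)$ satisfies
$$\bar F^p\chi_0(\bar F)=0,\qquad\chi_0(0)=1,\qquad|\chi_0|_1\le\Lambda_0, \tag{2}$$
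where $\Lambda_0$ depends only on $k,p,\phi_p,c_0$. From now on, $\Lambda$ is any fixed constant with $\Lambda\ge\Lambda_0$.

### 5.2 Consistency of Step 1

**Assumption 2.** $d\ge C_0\log N$ for a sufficiently large constant $C_0$.

This holds eventually whenever Xu's bound tends to zero.

**Assumption 3.** Conditionally on the graphs, one of the following holds. Each case defines a rate $\gamma$.

- **(a)** The innovations $\epsilon_1,\dots,\epsilon_T$ are exchangeable. Set
$$\gamma=N^2/T+\mathbb P(\eta_1,\dots,\eta_m\text{ do not span }\mathbb R^N).$$
- **(b)** They are i.i.d. with a positive definite covariance $\Sigma_\epsilon$. For some $q\ge4$, the vector $\zeta=\Sigma_\epsilon^{-1/2}(\epsilon_1-\mathbb E\epsilon_1)$ satisfies $(\mathbb E|v'\zeta|^q)^{1/q}\le\kappa\|v\|$ for all $v$. Set
$$\gamma=\kappa^2NT^{2/q-1}\log^3T.$$
- **(c)** They are i.i.d. with a positive definite covariance, $\mathbb Ee^{v'\zeta}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, and $T\ge C_0\sigma^2N\log^4T$. Set
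$$\gamma=\sigma^2N/T.$$

In (a), we call the innovations nondegenerate if the probability vanishes. This is so for any i.i.d. innovations with a density, once $m\ge N$. In (c), every nondegenerate Gaussian law has $\sigma=1$. In all cases the innovation law may depend on $N$, on $T$ and on the realized graphs.

The next two lemmas bound the two sources of error, each in its own norm.

**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb E\|F-\bar F\|^2\le C/d$.*

**Lemma 3.** *Under Assumption 3, there is an event $\mathcal E$ on which $G$ is invertible and $\|\hat F\|_G\le3$, such that*
$$\mathbb P(\mathcal E^c)+\mathbb E\big[\|\hat F-F\|_G^2\,\mathbf 1_{\mathcal E}\big]\le C\gamma .$$

The following two lemmas are deterministic, and their constants do not depend on $G$. Lemma 4 uses a continuity argument of the Bauer and Fike (1960) type. Kahan (1975) gives related bounds for nearly Hermitian matrices.

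**Lemma 4.** *Let $G$ be any positive definite matrix.*

1. *If $X$ is symmetric, then $\|X\|^2\le8\|X\|_*K(X)$.*
2. *If $X=QXQ$, then $\rho(X)^r\le(4r)^r(2\|X\|)^{r-1}K(X)$.*

**Lemma 5.** *Let Assumption 1 hold. For any pair $(\hat F,G)$ with $\|\hat F\|_G\le3$, lines 2–4 of Algorithm 1 give*
$$\|\hat P-P\|\le C\,K(\hat F-\bar F).$$

**Theorem 1.** *Under Assumptions 1–3,*
$$\mathbb E\|\hat P-P\|^2\le C\Big(\frac1d+\gamma\Big).$$

### 5.3 Consistency of Step 2

**Assumption 4.** Every group contains at least $\alpha N$ pure series.

Xu (2026) asks informally that the share of overlapping series be limited. Assumption 4 is the form of this requirement that we use. It places no restriction on the remaining $\pi_i$.

**Lemma 6.** *Under Assumptions 1 and 4, after a permutation of the estimated group labels,*
$$\frac1N\sum_i\|\hat\theta_i-\theta_i\|^2\le C\|\hat P-P\|^2 .$$

With these labels, let $\mathcal M_1$ be the set of series for which some largest entry of $\hat\theta_i$ lies outside $S_i$. This is the kind of error counted in Xu's Theorem 1. Let $\mathcal M=\{i:\hat S_i\ne S_i\}$ be the set of series with any missing or spurious membership after both steps. Our main result bounds both sets.

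**Theorem 2.** *Under Assumptions 1–4,*
$$\mathbb E\,\frac1N\sum_i\|\hat\theta_i-\theta_i\|^2+\mathbb E\,\frac{|\mathcal M_1|}N\le C\Big(\frac1d+\gamma\Big).$$
*If, in addition, every nonzero $\theta_{ia}$ is at least $2\tau$, then*
$$\mathbb E\,\frac{|\mathcal M|}N\le\frac C{\tau^2}\Big(\frac1d+\gamma\Big).$$

Under equal stickiness, as in Xu's Assumption 4.3, every nonzero $\pi_{ia}$ is at least $1/k$. Then $\tau$ can be taken to be a constant.

Xu's time series assumptions allow white noise that is not exchangeable. The next statement covers that case.

**Corollary 1.** *Let Assumptions 1, 2 and 4 hold, and let $\tilde\Phi_l$ be any estimators with $\max_l\|\tilde\Phi_l-\Phi_l\|=O_p(a_N)$. Run Algorithm 1 from line 2 with their companion matrix and $G=I$. Then the bounds of Theorems 1 and 2 hold in probability, with $O_p(1/d+a_N^2)$ in place of $C(1/d+\gamma)$.*

Under Xu's Assumption 3, least squares has $a_N=\sqrt{N/T}$. This bound is due to Guðmundsson and Brownlees (2021) and is restated within the proof of Xu's Lemma A.2. The term $N^3/T$ therefore becomes $N/T$ in that setting as well.

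### 5.4 Two Limits

Theorem 1 is false for the eigenvectors that the earlier algorithm uses.

**Proposition 1.** *Let $p=1$, $\beta_0=0$ and $Y_0=0$. Let the innovations be i.i.d. $\mathcal N(0,I+(\lambda-1)vv')$, where $v$ is a unit vector with $Pv=0$. Suppose that*
$$N\to\infty,\qquad \frac{T}{N\log^4T}\to\infty,\qquad\frac{\lambda N}T\to\infty,\qquad\log\lambda=o(N).$$
*Let $\hat\Phi$ be the least squares coefficient of $Y_t$ on $Y_{t-1}$. Then the leading unit eigenvector $\hat u$ of $\hat\Phi+\hat\Phi'$ satisfies $|v'\hat u|\to1/\sqrt2$ in probability.*

For example, take one pervasive factor, $\lambda=N$, and $T\asymp N^{3/2}$. Then $\hat u$ stays away from the range of $P$, whereas Theorem 1 gives $\|\hat P-P\|\to0$ in probability.

On dense graphs, the panel length that case (c) needs for consistency is optimal up to logarithms.

**Proposition 2.** *Let $p=1$, $k=2$, $\beta_0=0$ and $Y_0=0$, with i.i.d. $\mathcal N(0,I)$ innovations. Fix $B$ with positive entries. Let all series be pure, with independent uniform labels. For large $N$, every estimator has $\mathbb E|\mathcal M|/N\ge\frac1{16}e^{-CT/N}$, where $C$ may depend on $B$.*

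## 6 Conclusion

The overlapping groups of the MMSB-VAR(p) can be recovered under every nondegenerate exchangeable innovation law once $T/N^2\to\infty$. With i.i.d. sub-Gaussian innovations, a nearly linear panel length suffices for every covariance matrix. We do not know whether $N^2$ can be lowered without moment conditions. Our results concern the share of misclassified series, not exact recovery, and we have not optimized the dependence on $k$ and $p$.

## Appendix A. Proof of Results

Labels (B1)–(B6) refer to Appendix B.

### Proof of Lemma 1

*Part 1.* Let $A$ be nonnegative, and let $D$ hold its row sums plus column sums. By Cauchy–Schwarz,
$$|x'D^{-1/2}AD^{-1/2}y|\le\Big(\sum_{i,j}\frac{A_{ij}x_i^2}{D_{ii}}\Big)^{1/2}\Big(\sum_{i,j}\frac{A_{ij}y_j^2}{D_{jj}}\Big)^{1/2}\le\|x\|\|y\|.$$
Hence $\|\Phi_l\|\le|\phi_l|$ and $\|F\|\le1+\phi$. A nonzero eigenvalue $\lambda$ of $F$ satisfies $1\le\sum_l|\phi_l||\lambda|^{-l}$. This forces $|\lambda|<1$, and then $|\lambda|^p\le\phi$. The same argument applies to $\bar F$. This part does not use Assumption 1.

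*Part 2.* We have $\sum_j\pi_{jb}\ge\sum_j\pi_{jb}^2\ge c_0N$ and $\sum_bB_{ab}\ge s_{\min}(B)\ge c_0d/N$. Therefore $\mu c_0^2d\le d_a\le2\mu d$, and the same bounds hold for $\mathcal D_{ii}$. The other claims follow from $\Theta=\mathcal D^{-1/2}\boldsymbol\pi\operatorname{diag}(d_a)^{1/2}$.

*Part 3.* Since $\mathcal L=P\mathcal LP$, the matrices $\bar F$ and $Q$ commute. On $\ker Q$, $\bar F$ is the block shift, whose $p$th power is zero. The $k$th singular value of $\mathcal L$ is at least
$$\mu\,s_{\min}(B)\,\lambda_{\min}(\boldsymbol\pi'\mathcal D^{-1}\boldsymbol\pi)\ge c_0^2/2 .$$
Up to sign, the determinant of a companion matrix is that of its last coefficient. Hence $\prod_j|\lambda_j|\ge(|\phi_p|c_0^2/2)^k$. Each $|\lambda_j|$ is at most one, so each obeys this lower bound. ∎

### Proof of Lemma 2

Fix a lag and omit its index. Each $D_{ii}$ is a sum of independent bounded terms, with mean at least $cd$ and variance at most $Cd$. By Bernstein's inequality and Assumption 2, all $D_{ii}\ge\mathcal D_{ii}/2$ outside an event of probability at most $1/N\le1/d$. That event contributes at most $C/d$, because $\|F-\bar F\|\le4$.

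On its complement, $h_i=(\mathcal D_{ii}/D_{ii})^{1/2}$ satisfies $h_i\le\sqrt2$ and $|h_i-1|\le C|D_{ii}-\mathcal D_{ii}|/d$. Write
$$D^{-1/2}AD^{-1/2}-\mathcal L=D^{-1/2}(A-\mathcal A)D^{-1/2}+\big((h_ih_j-1)\mathcal L_{ij}\big)_{i,j}.$$
By (B1), the first term has mean squared norm at most $C(d+\log N)/d^2\le C/d$. Since $\mathcal L_{ij}\le C/N$, the squared Frobenius norm of the second is at most $CN^{-1}\sum_i(h_i-1)^2$. Its mean is also at most $C/d$. Summing over lags completes the proof. ∎

### Proof of Lemma 3

We may assume that $\gamma$ is below a small constant, since otherwise $\mathcal E=\emptyset$ works. In every case $\gamma\ge N/T$. Thus $m/n$ exceeds a large constant and $\ell:=\log T\ge4$.

**Standardization.** Condition on the graphs. In cases (b) and (c), let $\Sigma=\mathbb E\eta_1\eta_1'$.

In case (a), exchanging $\epsilon_t$ and $\epsilon_{t+m}$ flips the sign of $\eta_t$, and permuting these pairs permutes the $\eta_t$. Condition also on the unordered list of the $\eta_t$ up to sign. The sequence $(\eta_t)$ is then a uniformly random ordering of that list with independent uniform signs. Let $\Sigma=m^{-1}\sum_t\eta_t\eta_t'$, which is now fixed. Lists with singular $\Sigma$ are assigned to $\mathcal E^c$; their probability is part of $\gamma$.

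In all cases, $\xi_t=\Sigma^{-1/2}\eta_t$ satisfies $\mathbb E\xi_s\xi_u'=\mathbf 1\{s=u\}I$. The matrix $\Gamma=\sum_{h\ge0}F^hJ\Sigma J'F'^h$ is positive definite, because $(J,FJ,\dots,F^{p-1}J)$ is invertible. Put
$$\Psi=\Gamma^{-1/2}F\Gamma^{1/2},\qquad H=\Gamma^{-1/2}J\Sigma^{1/2},\qquad\text{so that}\qquad\Psi\Psi'+HH'=I.$$
A linear change of state coordinates leaves $\|\hat F\|_G$ and $\|\hat F-F\|_G$ unchanged. We therefore replace $x_t$ by $\Gamma^{-1/2}x_t$. Then (1) gives
$$x_t=w_t+\Psi^tx_0,\qquad w_t=\sum_{s=1}^t\Psi^{t-s}H\xi_s .$$

**A decay bound free of $\Sigma$.** Write $\det(I-zF)=\sum_{j=0}^na_jz^j$, so that $\sum_j|a_j|\le2^n$. Let $\mathcal H$ be the $n$-dimensional space of real sequences $(g_t)_{t\ge0}$ with $\sum_ja_jg_{t-j}=0$ for all $t\ge n$. By Cayley–Hamilton, it contains every sequence $(v'\Psi^tx)_t$.

For $g\in\mathcal H$, the product $\det(I-zF)\sum_tg_tz^t$ is a polynomial of degree below $n$. Its coefficients are at most $2^n\max_{s<n}|g_s|$ in absolute value. On the circle $|z|=\rho_0^{-1/2}$ we have $|\det(I-zF)|\ge(1-\rho_0^{1/2})^n$, and the determinant has no zero inside. Cauchy's estimate gives $|g_t|\le C^n\rho_0^{t/2}\max_{s<n}|g_s|$. Hence, for an integer $L$ with $n\le L\le Cn\le m$,
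$$|g_t|\le\rho_0^{(t-L)/2}\max_{s<n}|g_s|\qquad\text{for all }g\in\mathcal H,\ t\ge0. \tag{3}$$
Since $\|\Psi\|\le1$, it follows that
$$\sum_{t\ge0}\|\Psi^t\|\le Cn. \tag{4}$$

Index $\mathbb R^m$ by $t=0,\dots,m-1$. Let $\Pi$ be the orthogonal projector onto the restrictions of $\mathcal H$ to these indices. It has rank $n$, and (3) gives $\|\Pi e_t\|\le\rho_0^{(t-L)/2}$.

**Removing the initial value.** Define
$$X=(x_0,\dots,x_{m-1}),\quad W=(w_0,\dots,w_{m-1}),\quad\Xi=(\xi_1,\dots,\xi_m),\quad V=\begin{pmatrix}W\\ \Xi\end{pmatrix},$$
and
$$\omega=\Big\|\frac{WW'}m-I\Big\|+\frac{\|\Xi W'\|}m+\frac{\|V\Pi\|}{\sqrt m},\qquad\mathcal E=\{\omega\le1/8,\ \|w_m\|^2\le m\}.$$

Work on $\mathcal E$ and fix a unit vector $v$. Whatever the value of $x_0$, we have $X'v=W'v+g$ with $g$ in the range of $\Pi$. Therefore
$$\|X'v\|^2\ge\|(I-\Pi)W'v\|^2\ge\Big(\frac78-\frac1{64}\Big)m\ge0.81\,m .$$
So $G=XX'$ is invertible. Since $g=\Pi X'v-\Pi W'v$, we also have $\|g\|\le1.2\|X'v\|$. Consequently
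$$\|\Xi X'v\|\le\|\Xi W'\|+\|\Xi\Pi\|\|g\|\le1.2\big(\|\Xi W'\|/\sqrt m+\|\Xi\Pi\|\big)\|X'v\| .$$
The estimation error in these coordinates is $H\Xi X'G^{-1}$, and $\|H\|\le1$. Hence
$$\|\hat F-F\|_G=\|G^{-1/2}H\Xi X'G^{-1/2}\|\le2\Big(\frac{\|\Xi W'\|}m+\frac{\|\Xi\Pi\|}{\sqrt m}\Big)\le2\omega. \tag{5}$$

By (3) and $m\ge L$, $|v'x_m|\le\|w_m\|+\|g\|\le2.4\|X'v\|$. Thus $X_+=(x_1,\dots,x_m)$ satisfies $X_+X_+'\preceq G+x_mx_m'\preceq9G$. This gives
$$\|\hat F\|_G=\|G^{-1/2}X_+X'G^{-1/2}\|\le3.$$

Finally, $\mathbb Ew_tw_t'=I-\Psi^t\Psi'^t$, so $\mathbb P(\|w_m\|^2>m)\le n/m$. By Markov's inequality and (5), cases (a) and (b) follow once $\mathbb E\omega^2\le C\gamma$.

**Second moments.** Each column of $V$ has second moment matrix at most $I$, so $\mathbb EVV'\preceq mI$. We claim that
$$\|\mathbb EV'V\|\le Cn,\qquad\|\mathbb E\operatorname{vec}(V)\operatorname{vec}(V)'\|\le Cn,\qquad\|\mathbb EV\Pi V'\|\le Cn. \tag{6}$$

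Add $\Psi^tz_0$ to each $w_t$, where $z_0$ is an independent standard Gaussian vector. This increases the first two matrices in the semidefinite order. The new process has autocovariance $\Psi^h$ at lag $h\ge0$. Therefore
$$\mathbb EW'W\preceq(\operatorname{tr}\Psi^{|t-s|})_{t,s}.$$
The trace is invariant under similarity, so $|\operatorname{tr}\Psi^h|=|\operatorname{tr}F^h|\le n\rho_0^h$. Together with $\mathbb E\Xi'\Xi=NI$, this proves the first bound.

By the same comparison, the second moment matrix of $\operatorname{vec}W$ has norm at most $2\sum_h\|\Psi^h\|$. That of $\operatorname{vec}\Xi$ is the identity. So (4) proves the second bound.

For the third, let $y=V'v$ with $\|v\|=1$. Then $\mathbb Ey_t^2\le1$, and
$$\|\Pi y\|\le\Big(\sum_{t<L}y_t^2\Big)^{1/2}+\sum_{t\ge L}\rho_0^{(t-L)/2}|y_t| .$$
Hence $\mathbb E\|\Pi y\|^2\le(\sqrt L+C)^2\le Cn$, which proves (6).

Now write $V=\sum_{s=1}^mV_s$, where $V_s$ is the part linear in $\xi_s$ and has blocks $W_s$ and $\Xi_s$. Put
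$$\Delta=\sum_{s\ne u}V_sV_u' .$$
The matrix $\Xi_s$ is supported on column $s-1$, and $W_s$ on the columns $t\ge s$. So $\Xi_sW_s'=0$. It follows that both $\Xi W'$ and $WW'-\sum_sW_sW_s'$ are blocks of $\Delta$.

**Case (a).** The random signs make the terms $V_sV_u'+V_uV_s'$, $s<u$, orthogonal in mean square. Hence
$$\mathbb E\|\Delta\|_{\mathrm F}^2\le2\sum_{s\ne u}\mathbb E\operatorname{tr}(V_s'V_sV_u'V_u).$$
Each trace is a nonnegative function of two items drawn from the list without replacement. Its mean is at most $m/(m-1)\le2$ times its mean under independent draws. By (6),
$$\mathbb E\|\Delta\|_{\mathrm F}^2\le4\sum_{s,u}\operatorname{tr}\big(\mathbb E[V_s'V_s]\,\mathbb E[V_u'V_u]\big)=4\|\mathbb EV'V\|_{\mathrm F}^2\le Cmn^2 .$$
Also, $\mathbb E\|V\Pi\|_{\mathrm F}^2=\operatorname{tr}(\Pi\,\mathbb EV'V)\le Cn^2$.

In this case $\sum_s\xi_s\xi_s'=mI$ holds exactly. Therefore
$$\Omega:=mI-\sum_sW_sW_s'=\sum_s\sum_{h\ge m-s}\Psi^hH\xi_s\xi_s'H'\Psi'^h .$$
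Thus $0\preceq\Omega\preceq mI$, and $\|\Omega/m\|^2\le\operatorname{tr}\Omega/m$. By (4), $\mathbb E\operatorname{tr}\Omega=\sum_{t<m}\|\Psi^t\|_{\mathrm F}^2\le Cn^2$. Combining the three bounds gives $\mathbb E\omega^2\le Cn^2/m\le C\gamma$.

**Case (b).** Replacing $q$ by $\min(q,\ell)$ increases $\gamma$ by at most a factor $e^2$, so assume $q\le\ell$. For a random matrix or scalar $Z$, write $[Z]=(\mathbb E\|Z\|^{q/2})^{2/q}$. Put $b=\kappa^2nm^{2/q}\ell$. Since $\gamma$ is small, $b\le m$.

The variable $\|V_s\|_{\mathrm F}^2$ is a sum of squares of linear forms in $\xi_s$, and its mean is at most $2n$. The triangle inequality gives $[\|V_s\|_{\mathrm F}^2]\le C\kappa^2n$. Hence $[\max_s\|V_s\|_{\mathrm F}^2]\le Cb/\ell$. Define
$$\nu_0=\Big\|\sum_sV_sV_s'\Big\|,\qquad\nu=\max\Big\{\Big\|\sum_sV_s'V_s\Big\|,\ \Big\|\sum_s\operatorname{vec}(V_s)\operatorname{vec}(V_s)'\Big\|,\ \Big\|\sum_sV_s\Pi V_s'\Big\|\Big\}.$$
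All dimensions are at most $T^2$. By (B3) and (6), $[\nu_0]\le Cm$ and $[\nu]\le Cb$.

The $V_s$ are independent and symmetric, so we may multiply them by independent signs $\varsigma_s$. Inequality (B2), preceded by symmetrization for the second bound, gives
$$[V\Pi]\le C\sqrt{\ell b},\qquad\Big[\sum_sV_sV_s'-\mathbb EVV'\Big]\le C\sqrt\ell\,\Big[\sqrt{\nu_0\max_s\|V_s\|^2}\Big]\le C\sqrt{mb}. \tag{7}$$

To bound $\Delta$, fix the $V_s$. By (B4), it suffices to bound $\sum_s\varsigma_sV_s\tilde V'$, where $\tilde V=\sum_u\tilde\varsigma_uV_u$ uses an independent set of signs. We apply (B2) twice, following Haagerup and Pisier (1993). Applied to $\varsigma$, it gives the bound
$$C\sqrt\ell\,\Big(\sqrt\nu\,\|\tilde V\|+\Big\|\sum_u\tilde\varsigma_uC_u\Big\|\Big),\qquad C_u=(V_1V_u',\dots,V_mV_u').$$
Applied to $\tilde\varsigma$, it bounds $\|\tilde V\|$ by $C\sqrt{\ell(\nu_0+\nu)}$.

For the last term we need both variance parameters in (B2). The first is
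$$\Big\|\sum_uC_uC_u'\Big\|=\Big\|\sum_sV_s\Big(\sum_uV_u'V_u\Big)V_s'\Big\|\le\nu_0\nu.$$
The second, $\|\sum_uC_u'C_u\|^{1/2}$, is the norm of the block matrix whose $(u,s)$ block is $V_sV_u'$. For unit block vectors $y=(y_u)$ and $z=(z_s)$,
$$\sum_{u,s}y_u'V_sV_u'z_s=\sum_{i,j,t}\Big(\sum_sz_{s,j}V_s\Big)_{it}\Big(\sum_uy_{u,i}V_u\Big)_{jt}\le\nu .$$
Here we used Cauchy–Schwarz and $\|\sum_sc_sV_s\|_{\mathrm F}^2\le\nu\sum_sc_s^2$.

The conditional $L^{q/2}$ norm of $\|\Delta\|$ is therefore at most $C\ell(\sqrt{\nu_0\nu}+\nu)$. Integrating over the $V_s$ gives $[\Delta]\le C\ell\sqrt{mb}$. By (4), $\|\mathbb EWW'-mI\|\le Cn$. Together with (7), this yields
$$[\omega]\le C\ell\sqrt{b/m}. \tag{8}$$
Since $q/2\ge2$, we conclude that $\mathbb E\omega^2\le C\gamma$.

**Case (c).** The moment condition of (b) holds with $q=\ell$ and $\kappa=C\sigma\sqrt\ell$. For large $C_0$ we have $b\le m$, and (8) gives $[\omega]\le C\sigma\ell^2\sqrt{n/m}\le e^{-2}/8$. By Markov's inequality, $\mathbb P(\omega>1/8)\le1/T$. Hence $\mathbb P(\mathcal E^c)\le C\gamma$.

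The $\xi_t$ obey the same sub-Gaussian bound as $\zeta$, and $w_t$ depends only on $\xi_1,\dots,\xi_t$. For unit vectors $u,v$ and real $\lambda$, successive conditioning gives
$$\mathbb E\exp\big(\lambda u'\Xi W'v-\lambda^2\sigma^2\|W'v\|^2/2\big)\le1 .$$
On $\mathcal E$ we have $\|W'v\|^2\le2m$. So for $y>0$,
$$\mathbb P(u'\Xi W'v>y\sqrt m,\ \mathcal E)\le e^{-y^2/(4\sigma^2)}.$$
Similarly, $\mathbb P(u'\Xi g>y)\le e^{-y^2/(2\sigma^2)}$ for unit $g$ in the range of $\Pi$.

Each sphere involved has a $1/4$-net with at most $9^n$ points, and each spectral norm is at most twice the maximum over the nets. A union bound and integration give
$$\mathbb E\big[\|\Xi W'\|^2\mathbf 1_{\mathcal E}\big]\le C\sigma^2nm,\qquad\mathbb E\|\Xi\Pi\|^2\le C\sigma^2n .$$
Substituting these into the first inequality of (5) completes the proof. ∎

### Proof of Lemma 4

Let $\lambda=\rho(X)$, which we may assume positive. Write $X=E+Z$ with $\|E\|+\|Z\|_G=K(X)$. Then $\|E\|\le K(X)$ and $\rho(Z)\le K(X)$.

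Let $j$ be the number of eigenvalues of $X$ with modulus above $\lambda/2$. Their moduli cut $[\lambda/2,\lambda]$ into at most $j$ intervals. So there is $t\in(\lambda/2,\lambda)$ such that the circle $|z|=t$ is at distance at least $\lambda/(4j)$ from the spectrum. Let $M=\max_{|z|=t}\|(zI-X)^{-1}\|$. We claim that
$$K(X)\ge\min\{\lambda/2,\,1/M\}. \tag{9}$$

Suppose not. Then $zI-X+sE$ is invertible for $|z|=t$ and $0\le s\le1$. The number of eigenvalues of $X-sE$ outside the circle is therefore constant in $s$. It is positive at $s=0$. It is zero at $s=1$, because $\rho(Z)<\lambda/2$. This contradiction proves (9).

If $X$ is symmetric, then $\lambda=\|X\|$, $M\le4j/\lambda$ and $j\le2\|X\|_*/\lambda$. So (9) gives part 1.

If $X=QXQ$, then $j\le r$ and the resolvent is block diagonal. On $\ker Q$ its norm is at most $2/\lambda$. On the range of $Q$, use the bound $\|Y^{-1}\|\le\|Y\|^{r-1}/|\det Y|$ for $r\times r$ matrices. This gives $M\le(2\|X\|)^{r-1}(4r/\lambda)^r$, a bound that is at least $2/\lambda$. So (9) gives part 2. ∎

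### Proof of Lemma 5

Let $\delta=K(\hat F-\bar F)$. Since $\|\hat P-P\|\le1$, we may assume $\delta\le1$. Choose $\tilde F$ with $\|\tilde F-\bar F\|+\|\hat F-\tilde F\|_G=\delta$. Then $\|\tilde F\|\le3$ and $\|\tilde F\|_G\le4$. Telescoping in each norm gives
$$\|\tilde F^j-\bar F^j\|\le j3^{j-1}\delta,\qquad\|\hat F^j-\tilde F^j\|_G\le j4^{j-1}\delta.$$
Hence, for all polynomials with $\deg f$ and $|f|_1$ bounded by constants,
$$K\big(f(\hat F)-f(\bar F)\big)\le C\delta. \tag{10}$$

*Line 2.* By (2) and (10), the minimum is at most $C\delta$. By (10) again, $X=\bar F^p\hat\chi(\bar F)$ satisfies $K(X)\le C\delta$. Lemma 1 gives $X=QXQ$ and $\|X\|\le C$. So Lemma 4 gives $\rho(X)\le C\delta^{1/r}$. Since $|\lambda_j|\ge c$, we obtain $|\hat\chi(\lambda_j)|\le C\delta^{1/r}$ for all $j$.

On the range of $Q$, write $\hat\chi(\bar F)$ in Schur form. It is a diagonal matrix of norm at most $C\delta^{1/r}$ plus a strictly upper triangular matrix of norm at most $C$. Expand its $2r$th power. Products with at least $r$ strictly triangular factors vanish, and all other products have more than $r$ diagonal factors. Thus $\|\hat\chi(\bar F)^{2r}Q\|\le C\delta$.

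Because $\hat\chi(0)=1$, the polynomial $\hat f$ is divisible by $z^p$. So $\hat f(\bar F)(I-Q)=0$. It follows that $\|\hat f(\bar F)-Q\|\le C\delta$. By (10), $K(\hat f(\hat F)-Q)\le C\delta$.

*Line 3.* The matrix $Q$ is feasible, so $S=\hat M-Q$ satisfies $K(S)\le C\delta$. Its trace is at most zero. Its quadratic form is nonnegative on $\ker Q$, so it has at most $r$ negative eigenvalues. These two facts give $\|S\|_*\le2r\|S\|$. By Lemma 4,
$$\|S\|\le16rK(S)\le C\delta.$$

*Line 4.* The top left block $\hat M_{11}$ is within $C\delta$ of $P$. By Weyl's inequality, $\|\hat P-\hat M_{11}\|\le\|\hat M_{11}-P\|$. Hence $\|\hat P-P\|\le C\delta$. ∎

### Proof of Theorem 1

On the event $\mathcal E$ of Lemma 3, Lemma 5 gives
$$\|\hat P-P\|\le CK(\hat F-\bar F)\le C\big(\|F-\bar F\|+\|\hat F-F\|_G\big).$$
On $\mathcal E^c$, use $\|\hat P-P\|\le1$. Square, take expectations, and apply Lemmas 2 and 3. ∎

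### Proof of Lemma 6

Let $\varepsilon=\|\hat P-P\|_{\mathrm F}\le\sqrt{2k}\|\hat P-P\|$. The left side of the lemma is at most $k$, so we may assume that $\varepsilon$ is below a small constant.

Aligning principal vectors gives an orthonormal basis $U$ of the range of $P$ with $\|\hat U-U\|_{\mathrm F}\le\varepsilon$. By Lemma 1, the rows of $\sqrt NU$ are $y_i=R\theta_i$ for a matrix $R$ with $\|R\|,\|R^{-1}\|\le C$. We have $N^{-1}\sum_i\|\hat y_i-y_i\|^2\le\varepsilon^2$.

Call $i$ good if $\|\hat y_i-y_i\|\le2\varepsilon/\sqrt\alpha$. At most $\alpha N/4$ indices are not good. So each group has at least $3\alpha N/4$ good pure series. Choose one from each group, and let $v_a$ be its point. Then $v_a=Re_a+O(\varepsilon)$ and $\operatorname{rad}(v_a)\le C\varepsilon$. Moreover,
$$\Big\|\hat y_i-\sum_a\theta_{ia}v_a\Big\|\le\|\hat y_i-y_i\|+C\varepsilon .$$
The minimum in line 2 of Algorithm 2 is therefore at most $C\varepsilon^2$. This has two consequences.

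First, a ball of radius $C\varepsilon$ around $\hat v_a$ contains at least $\alpha N/2$ points, and hence one with a good index $j_a$. Thus $R^{-1}\hat v_a=\theta_{j_a}+O(\varepsilon)$.

Second, for each group $b$, some good pure series of that group lies within $C\varepsilon$ of the fitted cone. So there are $t_a\ge0$ with
$$e_b=\sum_at_aR^{-1}\hat v_a+O(\varepsilon).$$
The coordinates of each $R^{-1}\hat v_a$ sum to at least $c$, so $\sum_at_a\le C$. Hence $e_b=\sum_at_a\theta_{j_a}+O(\varepsilon)$.

Coordinate $b$ of this identity forces $t_a\ge c$ for some $a$. All terms are nonnegative, so the other coordinates of this $\theta_{j_a}$ are $O(\varepsilon)$. By Lemma 1, $\pi_{j_a}=e_b+O(\varepsilon)$. The definition of $\theta$ then gives $\theta_{j_a}=e_b+O(\varepsilon)$.

For small $\varepsilon$, distinct groups $b$ yield distinct indices $a$. After relabeling, $\hat R=R+O(\varepsilon)$, and $\hat R$ is invertible. Clipping cannot increase the error, so
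$$\|\hat\theta_i-\theta_i\|\le C(\|\hat y_i-y_i\|+\varepsilon).$$
Square and average over $i$. ∎

### Proof of Theorem 2 and Corollary 1

By Lemma 1, $\max_a\theta_{ia}\ge c$. So $i\in\mathcal M_1$ implies $\|\hat\theta_i-\theta_i\|\ge c/2$. If all nonzero $\theta_{ia}$ are at least $2\tau$, then $i\in\mathcal M$ implies $\|\hat\theta_i-\theta_i\|\ge\tau$. Lemma 6 therefore gives
$$|\mathcal M_1|/N\le C\|\hat P-P\|^2,\qquad|\mathcal M|/N\le C\tau^{-2}\|\hat P-P\|^2.$$
Theorem 2 now follows from Lemma 6 and Theorem 1.

For the corollary, $G=I$ makes $K$ the spectral norm. By Lemma 2, $\delta=\|\hat F-\bar F\|=O_p(d^{-1/2}+a_N)$. If $\delta\le1$, then $\|\hat F\|\le3$ and Lemma 5 applies. Otherwise $\|\hat P-P\|\le\delta$ trivially. In both cases $\|\hat P-P\|\le C\delta$, and the deterministic bounds above finish the proof. ∎

### Proof of Proposition 1

Condition on the graph and write $\Phi=\Phi_1$. The hypotheses imply $\lambda\to\infty$. Apply the proof of Lemma 3 with $m=T$, $x_t=Y_t$ and $\eta_t=\epsilon_t$. By (8), $\omega=o_p(1)$. Since $Y_0=0$,
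$$\hat\Phi-\Phi=\Sigma^{1/2}E\Gamma^{-1/2},\qquad E=\Xi W'(WW')^{-1},\qquad\|E\|=o_p(1).$$
Put $z=\sqrt\lambda\,\Gamma^{-1/2}E'v$. Because $\Gamma\succeq\Sigma\succeq I$, we have $\|\hat\Phi-vz'\|=O_p(1)$ and $|v'z|\le\|E\|$.

We show that $\|z\|\to\infty$ in probability. A unit vector $u$ orthogonal to all $\Phi^hv$ with $h<N/2$ satisfies $u'\Gamma u\le C(1+\lambda\phi^N)\le C$. Hence $\operatorname{tr}\Gamma^{-1}\ge cN$.

The vector $s=W\Xi'v$ has $\mathbb Ess'=\mathbb EWW'=T(I+o(1))$. So $\|s\|=O_p(\sqrt{NT})$ and $\mathbb E\|\Gamma^{-1/2}s\|^2\ge cNT$. The variable $\|\Gamma^{-1/2}s\|^2$ is a polynomial of degree four in Gaussian variables. By (B5), $\sqrt{NT}/\|\Gamma^{-1/2}s\|=O_p(1)$. Since $\lambda N/T\to\infty$,
$$\|z\|\ge\frac{\sqrt\lambda}T\big(\|\Gamma^{-1/2}s\|-o_p(1)\|s\|\big)\to\infty\quad\text{in probability}.$$

With $\bar z=z/\|z\|$, we obtain $(\hat\Phi+\hat\Phi')/\|z\|=v\bar z'+\bar zv'+o_p(1)$ and $v'\bar z=o_p(1)$. The leading eigenvector of $v\bar z'+\bar zv'$ is proportional to $v+\bar z$, and its eigengap tends to one. The claim follows. ∎

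### Proof of Proposition 2

Fix $i\ne j$ and all labels except that of $i$. Couple the graphs under the two possible labels so that they agree outside row and column $i$. With probability at least $1/2$, all degrees in both graphs exceed $cN$.

The degrees of the other nodes differ by at most $2\overline u$. On this event the two coefficient matrices $\Phi$ and $\Phi^*$ therefore differ by at most $C/N$ in row and column $i$, and by at most $C/N^2$ elsewhere. Thus $\|\Phi-\Phi^*\|_{\mathrm F}^2\le C/N$. Since $\mathbb EY_tY_t'\preceq(1-\phi^2)^{-1}I$, the Kullback–Leibler divergence between the two conditional panel laws is
$$\tfrac12\sum_t\mathbb E\|(\Phi-\Phi^*)Y_{t-1}\|^2\le CT/N .$$
By (B6), any test of whether $i$ and $j$ share a group errs with probability at least $\frac18e^{-CT/N}$.

The test that checks whether $\hat S_i=\hat S_j$ errs only if $i\in\mathcal M$ or $j\in\mathcal M$. Averaging over pairs proves the claim. ∎

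## Appendix B. Supplementary Material

We use the following published inequalities. Here $C$ is an absolute constant, $h\ge1$, matrix dimensions are at most $D\ge2$, and $\varsigma_s,\tilde\varsigma_s$ are independent uniform signs.

**(B1)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, after dilation and integration.) Let $Z$ have independent centered entries bounded by $b$. Suppose the variances in each row and each column sum to at most $v$. Then $\mathbb E\|Z\|^2\le C(v+b^2\log D)$.

**(B2)** (Matrix Khintchine inequality; Tropp, 2012, Theorem 1.5, integrated.) For fixed matrices $Z_s$,
$$\Big(\mathbb E\Big\|\sum_s\varsigma_sZ_s\Big\|^h\Big)^{1/h}\le C\sqrt{h+\log D}\,\max\Big\{\Big\|\sum_sZ_sZ_s'\Big\|,\Big\|\sum_sZ_s'Z_s\Big\|\Big\}^{1/2}.$$

**(B3)** (Chen, Gittens and Tropp, 2012, Theorem A.1.) For independent positive semidefinite random matrices $Z_s$,
$$\Big(\mathbb E\Big\|\sum_sZ_s\Big\|^h\Big)^{1/h}\le C\Big\|\sum_s\mathbb EZ_s\Big\|+C(h+\log D)\Big(\mathbb E\max_s\|Z_s\|^h\Big)^{1/h}.$$

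**(B4)** (Decoupling; Foucart and Rauhut, 2013, Theorem 8.11.) For fixed matrices $Z_{su}$,
$$\mathbb E\Big\|\sum_{s\ne u}\varsigma_s\varsigma_uZ_{su}\Big\|^h\le4^h\,\mathbb E\Big\|\sum_{s,u}\varsigma_s\tilde\varsigma_uZ_{su}\Big\|^h .$$

**(B5)** (Carbery and Wright, 2001, Theorem 8.) A nonzero polynomial $f$ of degree at most four in independent Gaussian variables satisfies $\mathbb P(|f|\le t\,\mathbb E|f|)\le Ct^{1/4}$ for all $t>0$.

**(B6)** (Bretagnolle–Huber inequality; Tsybakov, 2009, Lemma 2.6.) For two laws with Kullback–Leibler divergence $\mathrm{KL}$, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$.
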